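# Exact and sharp partitions of the likelihood ratio statistic for complete symmetry in multi-way contingency tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Okahara and Tahata decomposed complete symmetry into an $f$-divergence-based Gaussian symmetry model and a second-moment equality model. They showed that the likelihood ratio statistics add up to within $o_p(1)$ when the table is fixed and symmetry holds. We prove that for Pearson's divergence the statistics add up exactly, for every observed table and without any hypothesis on the population. Every other model in their family fails to be part of an exact partition, whatever complementary model is chosen. For these models we find the exact order and the limit distribution of the remainder. Finally, we let the $r^T$ table grow with the sample size $n$. For a class of divergences that includes the Kullback–Leibler divergence, and under a nondegeneracy condition, the asymptotic partition holds if $T^4=o(n)$, with no restriction on $r$. This condition cannot be weakened to $T^4=O(n)$.

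## 1 Introduction

The complete symmetry (S) model states that repeated categorical responses are exchangeable. Panel and crossover data often reject it, and one then wants to know which feature of the table is responsible. The usual approach writes S as the intersection of an asymmetry model and a marginal model (Caussinus, 1965; Bhapkar and Darroch, 1990). Such a decomposition is most useful when the test statistics also add up. Otherwise both components may be accepted while S is rejected (Aitchison, 1962; Darroch and Silvey, 1963).

The general results on additivity are asymptotic. Tomizawa and Tahata (2007) treated quasi-symmetry in multi-way tables. Kateri and Papaioannou (1997) introduced asymmetry models based on $f$-divergence, including a Pearsonian model (see also Kateri et al., 2015). Yoshimoto et al. (2019) and Okahara and Tahata (2024a) gave asymptotic partitions for models of this kind. Okahara and Tahata (2024b, Theorems 2 and 4) proved that S is the intersection of their GS$[f]$ and ME$_2$ models and that, for a fixed table under S,

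$$G^2(\mathrm S)=G^2(\mathrm{GS}[f])+G^2(\mathrm{ME}_2)+o_p(1).\tag{1}$$

Exact partitions are known for some two-way models with closed-form estimates, such as conditional symmetry (Read, 1977) and diagonals-parameter symmetry (Tahata and Matsuda, 2023). Okahara and Tahata (2024a, Section 5.1) also observed numerically that the statistics for their first-order Pearsonian model added up, although their theorem is asymptotic. We are not aware of a proof of that equality.

In this study, we determine the remainder in (1). It vanishes identically for Pearson's divergence, and this property characterizes the Pearsonian model. For every other power divergence it has exact order $n^{-1/2}$ under S. For the Kullback–Leibler (KL) divergence we also obtain the sharp dependence on the size of the table, namely $T^2/\sqrt n$.

The exact identity rests on a classical Lagrange duality. It underlies Madansky's (1963) test of marginal homogeneity, empirical likelihood (Owen, 2001) and dual likelihood (Mykland, 1995), and it has general forms in Csiszár et al. (1990) and Larsson et al. (2024). Our observation is that the dual problem is the likelihood problem of the Pearsonian model. The analysis of growing tables is in the spirit of Portnoy (1988) and Andresen and Spokoiny (2014), where the squared dimension divided by $n$ is critical for other likelihood approximations.

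Section 2 sets up the models. Section 3 gives the exact partition and its converse. Section 4 studies the remainder for other divergences, and Section 5 revisits two published analyses. Section 6 concludes, and the longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $X_1,\dots,X_T$ take values in $\{1,\dots,r\}$, with scores $u_1<\dots<u_r$. A cell is $i=(i_1,\dots,i_T)$. It is *diagonal* if all its coordinates agree. Its *symmetric set* $D(i)$ consists of all its permutations.

Vectors are indexed by cells. Products, quotients, inequalities and functions of vectors are taken cell by cell. Define

$$(Jx)_i=\frac1{|D(i)|}\sum_{j\in D(i)}x_j,\qquad \mathcal C=\{x:Jx=0\}.$$

For a probability vector $\pi$, write $\pi^S=J\pi$. A *model* is a nonempty set of strictly positive probability vectors, and S is the model $\pi=\pi^S$.

Let $p$ be the vector of observed proportions in a multinomial sample of size $n$. Empty cells are allowed. The likelihood ratio statistic of a model A is

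$$G^2(\mathrm A)=2n\inf_{\pi\in\mathrm A}D_{KL}(p\,\|\,\pi).$$

### 2.2 Component Models

Throughout, $f\in C^2(0,\infty)$ satisfies $f''>0$, $f(1)=f'(1)=0$ and $f''(1)=1$. We put $F=f'$. The power divergence of index $\lambda$ has $F(t)=(t^\lambda-1)/\lambda$. The values $\lambda=1$, $\lambda\to0$ and $\lambda=-1/2$ give the Pearson, KL and Hellinger divergences.

**Definition 1.** Let $\mathcal L\subset\mathcal C$ be a subspace of dimension $d\ge1$. The associated marginal and asymmetry models are

$$\mathrm M:\ \pi^\top x=0\ \text{ for all }x\in\mathcal L,\qquad\qquad \mathrm Q[f]:\ (I-J)F(\pi/\pi^S)\in\mathcal L .$$

We write PQ for Q$[f]$ with Pearson's divergence. The *remainder* is

$$\Delta_f=G^2(\mathrm S)-G^2(\mathrm Q[f])-G^2(\mathrm M).$$

The models GS$[f]$, PGS and ME$_2$ of Okahara and Tahata (2024b) are Q$[f]$, PQ and M for the space $\mathcal L_2$ of vectors

$$x_i=\sum_s(\alpha_su_{i_s}+\beta_su_{i_s}^2)+\sum_{s<t}\beta_{st}u_{i_s}u_{i_t},\qquad \sum_s\alpha_s=\sum_s\beta_s=\sum_{s<t}\beta_{st}=0.\tag{2}$$

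Statements specific to $\mathcal L_2$ assume $r,T\ge3$. Other choices of $\mathcal L$ give their LS$[f]$ and ELS$[f]$ models, and quasi-symmetry with marginal symmetry of any order.

Put $\Omega=\{w>0:Jw=1\}$, $\Phi(w)=(I-J)F(w)$ and $\mathcal W_f=\{w\in\Omega:\Phi(w)\in\mathcal L\}$. The members of Q$[f]$ are the products $sw$ with $s\in\mathrm S$ and $w\in\mathcal W_f$. With $\ell(w)=\sum_{p_i>0}p_i\log w_i$, we have

$$D_{KL}(p\,\|\,sw)=D_{KL}(p\,\|\,p^S)+D_{KL}(p^S\,\|\,s)-\ell(w).$$

Hence

$$G^2(\mathrm S)-G^2(\mathrm Q[f])=2n\sup_{w\in\mathcal W_f}\ell(w).\tag{3}$$

For Pearson's divergence, $\mathcal W_f$ is $\mathcal W_P=\{1+x:x\in\mathcal L,\ x>-1\}$. We also use the polytope $\mathcal K=\{x\in\mathcal L:x\ge-1\}$, which is compact because $Jx=0$ on $\mathcal L$.

## 3 Exact Partition of the Test Statistic

### 3.1 The Pearsonian Model

**Theorem 1.** *For every $\mathcal L$ and every observed table, $G^2(\mathrm S)=G^2(\mathrm{PQ})+G^2(\mathrm M)$. In particular,*

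$$G^2(\mathrm S)=G^2(\mathrm{PGS})+G^2(\mathrm{ME}_2).$$

*Proof.* Let $\hat x$ maximize $\ell(1+x)$ over $\mathcal K$. Then $1+\hat x_i>0$ whenever $p_i>0$. Since $1+t\hat x\in\mathcal W_P$ for $0\le t<1$, equation (3) gives

$$G^2(\mathrm S)-G^2(\mathrm{PQ})=2n\,\ell(1+\hat x).$$

Let $g_i=p_i/(1+\hat x_i)$ if $p_i>0$, and $g_i=0$ otherwise. The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They give $\mu\ge0$ with $\mu(1+\hat x)=0$ such that $q=g+\mu$ satisfies $q^\top x=0$ for all $x\in\mathcal L$. Thus $q\ge0$ and $q(1+\hat x)=p$. Summing over cells gives $\sum_iq_i=1$, and $D_{KL}(p\,\|\,q)=\ell(1+\hat x)$. Proper mixtures of $q$ with the uniform distribution belong to M. Therefore $G^2(\mathrm M)\le2n\,\ell(1+\hat x)$.

Conversely, for $\pi\in\mathrm M$, Jensen's inequality gives

$$\ell(1+\hat x)-D_{KL}(p\,\|\,\pi)=\sum_{p_i>0}p_i\log\frac{\pi_i(1+\hat x_i)}{p_i}\le\log\pi^\top(1+\hat x)=0.$$

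Hence $G^2(\mathrm M)=2n\,\ell(1+\hat x)$. ∎

The conditional test of S within PGS is therefore identical to the unconditional test of ME$_2$, whether or not PGS fits. Subtracting two instances of Theorem 1 gives an exact analysis of deviance along a hierarchy such as LS, ELS, GS.

**Corollary 1.** *Let $\mathcal L'\subset\mathcal L$ have models $\mathrm{PQ}'$ and $\mathrm M'$. For every table,*

$$G^2(\mathrm{PQ}')-G^2(\mathrm{PQ})=G^2(\mathrm M)-G^2(\mathrm M').$$

### 3.2 Role of the $f$-function

One might hope to recover exactness for another divergence by changing the marginal model. One might also hope to remove the hypothesis S from (1). The next theorem rules out both. Let $b=\max\{x_i:x\in\mathcal K,\ i\text{ a cell}\}$, and note that $b\ge1$.

**Theorem 2.** *For every $\mathcal L$, the following are equivalent.*

(a) *$\Delta_f=0$ for every observed table.*

(b) *$\Delta_f=o_p(n)$ under every fixed $\pi>0$.*

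(c) *Some model B satisfies $G^2(\mathrm S)=G^2(\mathrm Q[f])+G^2(\mathrm B)$ for every observed table.*

(d) *The models Q$[f]$ and PQ coincide.*

*For $\mathcal L=\mathcal L_2$, with any one choice of $r,T\ge3$ and of the scores, they are also equivalent to*

(e) *$f(t)=(t-1)^2/2$ for $0<t<1+b$.*

The proof is in the Appendix. In particular, Pearson's is the only analytic $f$ for which (1) is exact, and the only one for which (1) holds for all populations.

**Remark 1.** In the exact partitions of Read (1977) and Tahata and Matsuda (2023), Q$[f]$ does not depend on $f$, so (d) holds. Okahara and Tahata (2024a) remark that the hypothesis S is unnecessary in the KL case. By (b), this cannot extend to all fixed $\pi$ when the KL and Pearsonian models differ.

## 4 Properties of the Remainder under Complete Symmetry

In this section $\pi\in\mathrm S$. We use the inner product $\langle x,y\rangle=\sum_i\pi_ix_iy_i$ and its norm $\|\cdot\|$, for which $J$ is an orthogonal projection. Let $\mathcal N$ be the orthogonal complement of $\mathcal L$ in $\mathcal C$. Let $\Pi_{\mathcal L}$ and $\Pi=I-J-\Pi_{\mathcal L}$ be the orthogonal projections onto $\mathcal L$ and $\mathcal N$. All proofs are in the Appendix.

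### 4.1 Fixed Tables

**Theorem 3.** *Suppose that $F(1+t)=t+\kappa t^k+o(|t|^k)$ as $t\to0$, for an integer $k\ge1$. Let $Z_{\mathcal L}$ and $Z_{\mathcal N}$ be independent standard Gaussian vectors in $\mathcal L$ and $\mathcal N$. Then*

$$n^{(k-1)/2}\Delta_f\ \xrightarrow{\ d\ }\ -2\kappa\,\langle Z_{\mathcal N},Z_{\mathcal L}^{\,k}\rangle .$$

*If $\mathcal L=\mathcal L_2$, $k\ge2$ and $\kappa\ne0$, the limit has no atoms.*

The case $k=1$, $\kappa=0$ applies to every $f$ and is (1). For power divergences the theorem gives

$$\sqrt n\,\Delta_f\ \xrightarrow{\ d\ }\ (1-\lambda)\langle Z_{\mathcal N},Z_{\mathcal L}^2\rangle .$$

### 4.2 Large Sparse Tables

Multi-way tables often have more cells than observations. The next bound does not involve the number of cells or the smallest cell probability. It depends only on

$$\Lambda=\sup_{0\ne x\in\mathcal L}\frac{\|x\|_\infty^2}{\|x\|^2},\qquad \varepsilon=\frac{\Lambda}{\sqrt n}.$$

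**Condition C.** The function $f$ is $C^5$ near $1$, and $F^{-1}$ is convex and log-concave on its domain.

This holds for the power divergences with $0\le\lambda\le1$, and so covers the log-linear GS model.

Let $\bar x\in\mathcal L$ be defined by $\langle\bar x,y\rangle=p^\top y$ for all $y\in\mathcal L$. Put $U=n\,p^\top\Pi(\bar x^2)$.

**Theorem 4.** *Assume Condition C and let $\eta>0$. There are $c,C>0$, depending only on $f$ and $\eta$, with the following property. For all $r$, $T$, $\mathcal L$, $\pi\in\mathrm S$ and $n$ with $\varepsilon\le c$,*

$$|\Delta_f+f'''(1)\,U|\le C\varepsilon^2\qquad\text{and}\qquad|\Delta_f|\le C\varepsilon$$

*with probability at least $1-\eta$.*

For GS$[f]$ this gives the critical growth rate. The space $\mathcal L_2$ is unchanged by affine changes of the scores, so we take the scores in $[0,1]$.

**Theorem 5.** *Let $\mathcal L=\mathcal L_2$ and assume Condition C.*

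(i) *Fix $c_0\in(0,1]$. Suppose that $X_1,\dots,X_T$ are conditionally i.i.d. given a latent variable. Suppose also that, with probability at least $c_0$, the conditional covariance matrix of $(u_{X_1},u_{X_1}^2)$ has smallest eigenvalue at least $c_0$. If $T^4/n\to0$, then*

$$G^2(\mathrm S)=G^2(\mathrm{GS}[f])+G^2(\mathrm{ME}_2)+O_p(T^2/\sqrt n).$$

*Here $r$, the scores and $\pi$ may vary arbitrarily with $n$.*

(ii) *Let $f'''(1)\ne0$. Fix $r$, the scores and a positive distribution on $\{1,\dots,r\}$, and let $X_1,\dots,X_T$ be i.i.d. with this distribution. There is $c>0$ such that, for all $T\ge3$ and $n\ge T^4/c$,*

$$\Pr\bigl(|\Delta_f|\ge c\,T^2/\sqrt n\bigr)\ge c .$$

Taking $n=\lceil T^4/c\rceil$ in (ii) shows that (1) can fail when $T^4=O(n)$, even though S holds.

**Remark 2.** Convexity and log-concavity of $F^{-1}$ are used only to show that the local maximum of the likelihood near S is global. For other smooth divergences, such as Hellinger's, the proofs give Theorems 4 and 5 with $G^2(\mathrm Q[f])$ evaluated at that local maximum. We do not prove that it is global in growing tables. Theorems 1–3 have no such restriction.

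## 5 Empirical Illustration

The table lists statistics reported by Okahara and Tahata (2024b) for party identification data, and by Okahara and Tahata (2024a) for a crossover trial. The latter analysis uses first-order (OQS) models. We have added only the last column.

| Data | Q$[f]$ | $G^2(\mathrm S)$ | $G^2(\mathrm Q[f])$ | $G^2(\mathrm M)$ | $\Delta_f$ |
|---|---|---|---|---|---|
| Party | PGS | 45.3 | 13.7 | 31.6 | 0.0 |
| Party | GS | 45.3 | 15.5 | 31.6 | −1.8 |
| Party | Hellinger GS | 45.3 | 16.0 | 31.6 | −2.3 |
| Crossover | Pearsonian OQS | 69.00 | 24.19 | 44.81 | 0.00 |
| Crossover | OQS | 69.00 | 10.35 | 44.81 | 13.84 |

Both data sets have empty cells and strongly reject S, so asymptotic theory under S does not account for the two zeros. They are instances of Theorem 1.

## 6 Conclusion

The partition of $G^2(\mathrm S)$ is an identity for the Pearsonian model and for no other GS$[f]$ model. For the log-linear model it is an approximation under S, with sharp error $T^2/\sqrt n$ in the setting of Theorem 5. The statements for general $\mathcal L$ use only the fact that the symmetric sets partition the cells. They therefore apply equally to point-symmetry and double symmetry.

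Two questions remain open. One is the global maximum in Remark 2. The other is the size of the remainder when $T^4/n$ is large.

## Appendix: Proofs

### A Lemma on $\mathcal L_2$

**Lemma 1.** *Let $r,T\ge3$.*

(i) *$\dim\mathcal L_2=(T^2+3T-6)/2$, and no nonzero $x\in\mathcal L_2$ is supported on two or fewer symmetric sets.*

(ii) *The vectors whose off-diagonal entries are distinct and nonzero are dense in $\mathcal L_2$.*

(iii) *There are $z\in\mathcal L_2$ and $q\in(0,1)$ such that, for every function $\psi$ with $\psi(0)=0$ and every $t$, the relation $(I-J)\psi(tz)\in\mathcal L_2$ implies $\psi(qt)=q\psi(t)$. In particular, $(I-J)z^k\notin\mathcal L_2$ for $k\ge2$.*

*Proof.* For distinct $a,a'\in\{1,2,3\}$, let $[a,a',s]$ be the cell with $a'$ in position $s$ and $a$ elsewhere. The six ordered pairs $(a,a')$ give six different symmetric sets. Put $\beta_{ts}=\beta_{st}$ and $\rho_s=\sum_{t\ne s}\beta_{st}$. A vector of the form (2) vanishes on the diagonal, so

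$$x_{[a,a',s]}=(u_{a'}-u_a)\{\alpha_s+\beta_s(u_a+u_{a'})+\rho_su_a\}.\tag{4}$$

The expression in braces is an affine function of $(u_a,u_{a'})$.

(i) Suppose that $x$ vanishes outside two symmetric sets. Then this affine function vanishes at four points of a $3\times3$ grid, and such points are not collinear. Hence $\alpha_s=\beta_s=\rho_s=0$ for all $s$. It follows that, for each $a$,

$$x_i=\sum_{s<t}\beta_{st}(u_{i_s}-u_a)(u_{i_t}-u_a).$$

At the cell with $a'$ in positions $s,t$ and $a$ elsewhere, this equals $\beta_{st}(u_{a'}-u_a)^2$. The three choices $a<a'$ give different symmetric sets, so $\beta_{st}=0$. Thus all coefficients vanish, which proves both claims.

(ii) Suppose that $i\ne j$ and $x_i=x_j$ for all $x\in\mathcal L_2$. Then $u_{i_s}-u_{j_s}$ and $u_{i_s}^2-u_{j_s}^2$ do not depend on $s$, and the former is nonzero. So $u_{i_s}+u_{j_s}$ is also constant, and both cells are diagonal. The vectors to be avoided therefore lie in finitely many proper subspaces.

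(iii) Take

$$z_i=\frac{(u_{i_2}-u_{i_1})(u_{i_3}-u_1)}{(u_3-u_1)^2},\qquad q=\frac{(u_2-u_1)^2}{(u_3-u_1)^2}.$$

Suppose that $y=(I-J)\psi(tz)\in\mathcal L_2$. Since $z_{[a,a',3]}=0$, we have $\psi(tz_{[a,a',1]})=y_{[a,a',1]}-y_{[a,a',3]}$. By (4), this is $u_{a'}-u_a$ times an affine function of $(u_a,u_{a'})$. That function vanishes at $(u_1,u_2)$ and $(u_1,u_3)$, so it is a multiple of $u_a-u_1$. Therefore $\psi(tz_{[a,a',1]})=c\,z_{[a,a',1]}$ for some $c$ independent of $(a,a')$. The claim follows from $z_{[3,1,1]}=1$ and $z_{[2,1,1]}=q$. ∎

### Proof of Theorem 2

For a model A and a positive probability vector $p$, put

$$m_{\mathrm A}(p)=\sup_{\pi\in\mathrm A}p^\top\log\pi,\qquad R_{\mathrm A}(p)=p^\top\log p-m_{\mathrm A}(p).$$

The function $m_{\mathrm A}$ is finite and convex, so $R_{\mathrm A}\ge0$ is continuous. Also $G^2(\mathrm A)=2nR_{\mathrm A}(p)$. The model Q$[f]$ is closed in the open simplex, so by Pinsker's inequality it is the zero set of $R_{\mathrm Q[f]}$.

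Theorem 1 gives (d)⇒(a). Clearly (a) implies (b) and (c).

**(b)⇒(d).** By Theorem 1 and the law of large numbers, $\Delta_f/(2n)\to R_{\mathrm{PQ}}(\pi)-R_{\mathrm Q[f]}(\pi)$. So the two functions are equal, and their zero sets agree.

**(c)⇒(d).** The identity $R_{\mathrm Q[f]}=m_{\mathrm B}-m_{\mathrm S}$ holds at positive rational $p$, and by continuity at all positive $p$. On the convex set $r^{-T}\Omega$, the function $m_{\mathrm S}$ is constant. So $R_{\mathrm Q[f]}$ is convex and nonnegative there, and its zero set $r^{-T}\mathcal W_f$ is convex.

For $w\in\mathcal W_f$ it follows that $\Phi(1+t(w-1))\in\mathcal L$ for $0<t<1$. Dividing by $t$ and letting $t\to0$ gives $w-1\in\mathcal L$. Thus $\mathcal W_f\subset\mathcal W_P$.

The derivative $y\mapsto(I-J)(f''(w)y)$ of $\Phi$ is positive definite on $\mathcal C$ for the Euclidean inner product. Hence $\mathcal W_f=\Phi^{-1}(\mathcal L)$ is a $d$-dimensional submanifold, closed in $\Omega$. It is therefore open and closed in the connected $d$-dimensional set $\mathcal W_P$, and the two sets are equal.

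**(d)⇒(e).** Put $\psi(t)=F(1+t)-t$. By (d),

$$(I-J)\psi(x)\in\mathcal L_2\quad\text{whenever }x\in\mathcal L_2,\ x>-1.\tag{5}$$

For small $t\ne0$, Lemma 1(iii) gives $\psi(t)/t=\psi(q^jt)/(q^jt)$ for all $j\ge1$. The right side tends to $\psi'(0)=0$. So $\psi$ vanishes near $0$.

Suppose that $\psi(t_0)\ne0$ for some $t_0\in(-1,b)$. The polytope $\mathcal K$ contains a vector with an entry $-1$ and a vector with an entry $b$. Shrinking one of them gives $x>-1$ with an entry $t_0$. By Lemma 1(ii) we may perturb $x$ so that its off-diagonal entries are distinct and nonzero, while keeping $x>-1$ and $\psi(x)\ne0$.

Let $\tau=\inf\{t>0:\psi(tx)\ne0\}$. Then $0<\tau<1$, and $\psi=0$ on $[\tau\min x,\tau\max x]$. Choose $t\in(\tau,1)$ with $\psi(tx)\ne0$, so close to $\tau$ that only the largest and smallest entries of $tx$ lie outside this interval. Then $\psi(tx)$ is supported on one or two off-diagonal cells. The symmetric sets of these cells have at least three elements. So $(I-J)\psi(tx)$ is nonzero and is supported on at most two symmetric sets. This contradicts (5) and Lemma 1(i). Hence $\psi=0$ on $(-1,b)$, which is (e).

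**(e)⇒(d).** For $x\in\mathcal L$ with $x>-1$, we have $\Phi(1+x)=x$. So $\mathcal W_P\subset\mathcal W_f$. Moreover, $\Phi$ is injective on $\Omega$ for every $f$. Indeed, if $F(w)-F(w')$ is constant on a symmetric set, then $w-w'$ has constant sign and mean zero there.

Let $w\in\mathcal W_f$ and $x=\Phi(w)$. If $x>-1$, injectivity gives $w=1+x\in\mathcal W_P$. Otherwise, choose $t\in(0,1]$ and a cell $i$ with $tx\in\mathcal K$ and $tx_i=-1$. Since $F>-1$, every $j\in D(i)$ satisfies

$$F(w_j)=F(w_i)+x_j-x_i>-1+t(x_j-x_i)=tx_j.$$

By (e), $w_j>1+tx_j$ on $D(i)$. This is impossible, because both sides have mean $1$. ∎

### Proof of Theorem 3

Write $w\in\Omega$ as $1+x+y$ with $x\in\mathcal L$ and $y\in\mathcal N$. Then $w\in\mathcal W_f$ if and only if $\Pi F(1+x+y)=0$. By the implicit function theorem, near $w=1$ this means $y=g(x)$, where $g$ is $C^1$ and $g(x)=o(\|x\|)$. Substituting the expansion of $F$ gives

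$$g(x)=-\kappa\,\Pi x^k+o(\|x\|^k).\tag{6}$$

Write $\tilde w=p/p^S=1+\xi+\zeta$ with $\xi\in\mathcal L$ and $\zeta\in\mathcal N$. For $y\in\mathcal C$, the variable $p^\top y$ has mean $0$ and variance $\|y\|^2/n$. The central limit theorem and $p^S\to\pi$ then give $\sqrt n(\xi,\zeta)\to(Z_{\mathcal L},Z_{\mathcal N})$ in distribution.

For $w\in\Omega$ we have $\ell(\tilde w)-\ell(w)=D_{KL}(p\,\|\,p^Sw)$. If $\ell(w)\ge0$, this is at most $\ell(\tilde w)=O_p(1/n)$. By Pinsker's inequality, all such $w$ are within $O_p(n^{-1/2})$ of $1$. So, with probability tending to one, the global maxima of $\ell$ over $\mathcal W_f$ and $\mathcal W_P$ are attained at points $1+x_f+g(x_f)$ and $1+x_P$, with $x_f,x_P=O_p(n^{-1/2})$.

Uniformly on neighbourhoods of this size, Taylor's formula gives

$$\ell(\tilde w)-\ell(1+x+g(x))=\tfrac12\|\xi-x\|^2+\tfrac12\|\zeta\|^2+o_p(1/n).$$

The same holds with $g$ replaced by $0$. Comparison with $x=\xi$ shows that both $x_f$ and $x_P$ equal $\xi+o_p(n^{-1/2})$.

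Put $\omega(x)=\ell(1+x+g(x))-\ell(1+x)$. By (3) and Theorem 1,

$$\omega(x_P)\le\Delta_f/(2n)\le\omega(x_f).$$

Since $(p^S)^\top g(x)=0$, the mean value theorem gives $\vartheta\in(0,1)$ with

$$\omega(x)=\sum_ip_i^S\Bigl\{\frac{\tilde w_i}{1+x_i+\vartheta g_i(x)}-1\Bigr\}g_i(x).$$

For $x=x_f$ or $x_P$, the expression in braces is $\zeta_i+o_p(n^{-1/2})$. By (6), both bounds equal $-\kappa\langle\zeta,\xi^k\rangle+o_p(n^{-(k+1)/2})$. This proves the convergence.

Given $Z_{\mathcal L}$, the limit is normal with variance $4\kappa^2\|\Pi Z_{\mathcal L}^k\|^2$. For $\mathcal L_2$ and $k\ge2$, the polynomial $\|\Pi x^k\|^2$ is not identically zero, by Lemma 1(iii). So this variance is almost surely positive when $\kappa\ne0$. ∎

### Proof of Theorem 4

Constants $C$ and $O(\cdot)$ depend only on $f$. The notation $O_p(a)$ is uniform: it means a bound $C_\eta a$ with probability at least $1-\eta$ whenever $\varepsilon\le c_\eta$. Put $H=F^{-1}$, $\kappa=f'''(1)/2$ and $\sigma^2=\Lambda/n$, so that $n\sigma^4=\varepsilon^2$.

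Let $e(i)\in\mathbb R^d$ list the values at $i$ of an orthonormal basis of $\mathcal L$. Then $\Lambda=\max_i|e(i)|^2\ge d\ge1$. Let $Y_1,\dots,Y_n$ be the sampled cells, $e_m=e(Y_m)$ and $\bar\theta=n^{-1}\sum_me_m$. Thus $Ee_m=0$, $Ee_me_m^\top=I$ and $\bar x_i=\bar\theta^\top e(i)$.

We repeatedly use the following elementary bound, valid for a kernel $h$ with mean zero in each argument:

$$\Bigl\|\sum_{l\ne m}h(Y_l,Y_m)\Bigr\|_{L^2}\le\sqrt2\,n\,\|h(Y_1,Y_2)\|_{L^2}.\tag{7}$$

**Step 1: expansions in each cell.** Let $\delta>0$ be a small constant, and let $x\in\mathcal L$ with $\|x\|_\infty\le\delta$. By monotonicity there is a unique $\gamma=\gamma(x)$, constant on symmetric sets, with $JH(x+\gamma)=1$. It satisfies $|\gamma|\le\delta$ and is $C^4$ in $x$. Put $z=x+\gamma$ and $w(x)=H(z)$. Then $w(x)$ is the unique point of $\Omega$ with $\Phi(w(x))=x$.

Put $x_*=|x|+(Jx^4)^{1/4}$ and $y_\circ=|y|+(Jy^2)^{1/2}$. Minkowski's inequality gives $J(x_*^j)\le2^jx_*^j$ for $1\le j\le4$. For some constant $\kappa'$,

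$$H(z)=1+z-\kappa z^2+\kappa'z^3+O(z^4).$$

The equation $JH(z)=1$ first gives $\gamma=O(Jx^2)$, and then $\gamma=\kappa Jx^2+O(x_*^3)$. Since $w(x)-1=(I-J)H(z)$, we get $w(x)=1+x+h_2+h_3+O(x_*^4)$, where

$$h_2=-\kappa(I-J)x^2,\qquad h_3=\kappa'(I-J)x^3-2\kappa^2xJx^2 .$$

Both $h_2$ and $h_3$ lie in $\mathcal C$. Consequently,

$$\log w(x)-\log(1+x)=h_2+h_3-xh_2+O(x_*^4).\tag{8}$$

Let dots denote derivatives in a direction $y\in\mathcal L$. Differentiating $JH(z)=1$ gives

$$\dot\gamma=-\frac{J(H'(z)y)}{JH'(z)}=2\kappa J(xy)+O(x_*^2y_\circ),\qquad \ddot\gamma=-\frac{J(H''(z)\dot z^2)}{JH'(z)}=2\kappa Jy^2+O(\delta y_\circ^2).$$

Here we used $J(x_*^2|y|)\le4x_*^2(Jy^2)^{1/2}$. Also $(\log H)'(z)=1-(1+2\kappa)x+O(x_*^2)$ and $(\log H)''(z)=-(1+2\kappa)+O(\delta)$. The chain rule yields

$$\partial_y\log w(x)=y-xy-2\kappa(I-J)(xy)+O(x_*^2y_\circ),\tag{9}$$

$$\partial_y^2\log w(x)=-y^2-2\kappa(I-J)y^2+O(\delta y_\circ^2).\tag{10}$$

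**Step 2: sampling bounds.** Since $E\|\bar x\|^2=d/n$, we have $\sqrt\Lambda\,\|\bar x\|=O_p(\varepsilon)$.

Each entry $\bar x_j$ is a sum of independent centred terms $e_m^\top e(j)/n$. These are bounded by $\sigma^2\le1$ and have total variance at most $\sigma^2$. By Rosenthal's inequality,

$$\|\bar x_j\|_{L^6}\le C\sigma.\tag{11}$$

This remains true after deleting terms, and also conditionally on $Y_1$. In particular, $E\,p^\top\bar x_*^4=E(\bar x_*^4)_{Y_1}\le C\sigma^4$.

Let $M$ be either of the matrix-valued vectors $M^0=ee^\top$ and $M^1=J(ee^\top)$. Then $0\preceq M(i)$, $\operatorname{tr}M(i)\le\Lambda$ and $EM(Y_1)=I$. Put $B=\sum_ip_iM(i)-I$, and write $B^0,B^1$ for the two cases. With $\|\cdot\|_F$ the Frobenius norm, we claim that

$$\|B\|_F=O_p(\varepsilon),\qquad|B\bar\theta|=O_p(\sigma^2).\tag{12}$$

The first bound follows from $E\|B\|_F^2\le\Lambda^2/n$. For the second, write

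$$B\bar\theta=\frac1{n^2}\sum_{l\ne m}(M(Y_l)-I)e_m+\frac1n\sum_ip_iM(i)e(i)-\frac{\bar\theta}n .$$

The first term has $L^2$ norm at most $\sqrt2\sigma^2$, by (7). The second has length at most $\sigma^2(1+\|B\|_F)^{1/2}$, by the Cauchy–Schwarz inequality and $M(i)^2\preceq\Lambda M(i)$. The third has length at most $\sigma^2$. This proves (12).

**Step 3: locating the maximum.** Let $\mathcal B=\{x\in\mathcal L:\|x\|\le\delta/\sqrt\Lambda\}$, on which $\|x\|_\infty\le\delta$. Put $\phi(x)=\ell(w(x))$.

Fix $\delta$ small enough. By (10) and (12), the following hold with probability arbitrarily close to one when $\varepsilon$ is small:

- $\partial_y^2\phi\le-\|y\|^2/2$ throughout $\mathcal B$, for all $y\in\mathcal L$;
- $p^\top y_\circ^2\le C\|y\|^2$ for all $y\in\mathcal L$;
- $\|\bar x\|<\delta/(4\sqrt\Lambda)$.

We work on this event. The gradient of $\phi$ at $0$ is $\bar x$. So $\phi(x)\le\langle\bar x,x\rangle-\|x\|^2/4$, which is negative on the boundary of $\mathcal B$.

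Let $w\in\mathcal W_f$ have $x=\Phi(w)\notin\mathcal B$. Then $w=H(x+\gamma_0)$ with $\gamma_0=JF(w)$. Choose $t\in(0,1)$ with $tx$ on the boundary of $\mathcal B$. By Condition C,

$$w^t\le H(tx+t\gamma_0)\le1-t+tw.$$

The right inequality gives $JH(tx+t\gamma_0)\le1$, so $t\gamma_0\le\gamma(tx)$. The left inequality then gives $w^t\le w(tx)$. Thus $t\ell(w)\le\phi(tx)<0$, and therefore $\sup_{\mathcal W_f}\ell=\max_{\mathcal B}\phi$.

For $y=v^\top e$ with $|v|=1$, equation (9) and the Cauchy–Schwarz inequality give

$$\partial_y\phi(\bar x)=-v^\top\{(1+2\kappa)B^0-2\kappa B^1\}\bar\theta+O\bigl((p^\top\bar x_*^4)^{1/2}\bigr).$$

By Step 2, $\|\nabla\phi(\bar x)\|=O_p(\sigma^2)$. Strong concavity yields

$$0\le\max_{\mathcal B}\phi-\phi(\bar x)\le\|\nabla\phi(\bar x)\|^2=O_p(\sigma^4).$$

The same argument applies to Pearson's divergence. Combining it with (3), Theorem 1 and (8), we obtain

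$$\Delta_f=2n\,p^\top\{h_2(\bar x)+\chi(\bar x)\}+O_p(\varepsilon^2),\qquad\chi(x)=h_3(x)-xh_2(x).\tag{13}$$

**Step 4: the cubic term.** We use a standard leave-one-out argument. Put $\psi(x,i)=\chi(x)_i-\pi^\top\chi(x)$. For each $i$, this is a linear combination of products of three entries of $x$, and the absolute values of its coefficients sum to at most $C$.

Let $\bar x^{(m)}$ and $\bar x^{(l,m)}$ denote $\bar x$ with the indicated summands deleted. Each deletion changes every entry by at most $\sigma^2$. By (11) and Hölder's inequality, $\|\psi(\bar x^{(1)},Y_1)\|_{L^2}\le C\sigma^3$. In the same way, both

$$\psi(\bar x,Y_1)-\psi(\bar x^{(1)},Y_1)\qquad\text{and}\qquad\Gamma_{12}=\psi(\bar x^{(1)},Y_1)-\psi(\bar x^{(1,2)},Y_1)$$

have $L^2$ norm at most $C\sigma^4$.

Define $\Gamma_{21}$ symmetrically. Since $E\psi(x,Y_m)=0$ for fixed $x$, integrating over $Y_1$ or $Y_2$ shows that

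$$E\,\psi(\bar x^{(1)},Y_1)\psi(\bar x^{(2)},Y_2)=E\,\Gamma_{12}\Gamma_{21}\le C\sigma^8 .$$

Because $n\sigma^2\ge1$, it follows that

$$\Bigl\|\sum_m\psi(\bar x,Y_m)\Bigr\|_{L^2}\le C(\sqrt n\,\sigma^3+n\sigma^4)\le C\varepsilon^2 .$$

Moreover, $\pi^\top\chi(\bar x)=-\langle\bar x,h_2(\bar x)\rangle=-p^\top\Pi_{\mathcal L}h_2(\bar x)$. So (13) becomes

$$\Delta_f=2n\,p^\top\Pi h_2(\bar x)+O_p(\varepsilon^2)=-2\kappa U+O_p(\varepsilon^2).$$

This is the first assertion.

**Step 5: the size of $U$.** Let $A=\Pi(ee^\top)$, with $\Pi$ applied to each matrix entry. Put $A_k=A(Y_k)$ and $a^2=E\|A_1\|_F^2$, so that $a^2\le E|e_1|^4\le\Lambda^2$. The entries of $A_1$ have mean zero and are uncorrelated with those of $e_1$. We have

$$U=n^{-2}\sum_{k,l,m}e_l^\top A_ke_m .$$

We split this sum into four parts.

- Let $U_0$ be the part with distinct indices. Two of its terms are uncorrelated unless they have the same $k$ and the same $\{l,m\}$. Hence $EU_0^2=2(n-1)(n-2)a^2/n^3$.
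- The parts with $k=l\ne m$ or $k=m\ne l$ have $L^2$ norm at most $C\Lambda^{3/2}/n\le C\varepsilon^2$, by (7).
- The part with $l=m\ne k$ equals $U_1=(n-1)n^{-2}\sum_k\operatorname{tr}A_k$ plus a sum with kernel $e_m^\top A_ke_m-\operatorname{tr}A_k$. By (7), the latter has $L^2$ norm at most $C\varepsilon^2$. Since $\operatorname{tr}A=\Pi|e|^2$, we have $\|U_1\|_{L^2}\le\varepsilon$.
- The part with $k=l=m$ has $L^2$ norm at most $\Lambda a/n\le\varepsilon^2$.

The variables $U_0$ and $U_1$ are uncorrelated. Therefore

$$\|U_0\|_{L^2}-C\varepsilon^2\le\|U\|_{L^2}\le C\varepsilon.\tag{14}$$

The upper bound gives the second assertion. ∎

### Proof of Theorem 5

(i) Fix a value of the latent variable at which the eigenvalue bound holds. Let $m_1,m_2$ be the conditional means of $u_{X_1}$ and $u_{X_1}^2$. Every $x\in\mathcal L_2$ has conditional mean zero, so it can be written as

$$x_i=\sum_s\{\tilde\alpha_s(u_{i_s}-m_1)+\beta_s(u_{i_s}^2-m_2)\}+\sum_{s<t}\beta_{st}(u_{i_s}-m_1)(u_{i_t}-m_1).$$

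Let $\Sigma$ be the sum of the squared coefficients. By conditional independence, the conditional second moment of $x$ is at least $c_0^2\Sigma$. The display involves $T(T+3)/2\le T^2$ functions, each bounded by $1$. Hence $\|x\|_\infty^2\le T^2\Sigma$.

Averaging over the latent variable gives $\|x\|^2\ge c_0^3\|x\|_\infty^2/T^2$. Thus $\Lambda\le T^2/c_0^3$, and Theorem 4 applies.

(ii) Constants may now depend on $r$, the scores and the marginal distribution. The covariance matrix in (i) is nonsingular because $r\ge3$. So $d\le\Lambda\le CT^2$, and $\varepsilon$ has exact order $T^2/\sqrt n$.

We use hypercontractivity (O'Donnell, 2014, Theorem 10.21) in the following form. Let $g$ be a function of i.i.d. variables on a finite set, and suppose that $g$ is a sum of functions each depending on at most $k$ of them. Then $\|g\|_{L^q}\le C\|g\|_{L^2}$ for $q>2$, where $C$ depends only on $q$, $k$ and the smallest atom.

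We first bound $a^2$ from below. Put $K(i,j)=e(i)^\top e(j)$. Since $K(i,\cdot)\in\mathcal L_2$ has squared norm $|e(i)|^2\le\Lambda$, we have $\|K(i,\cdot)\|_{L^q(\pi)}\le C_q\sqrt\Lambda$. Let $v_D$ be the probability of the symmetric set $D$. Applying Pythagoras' theorem to $\Pi=I-J-\Pi_{\mathcal L}$ gives

$$a^2=E|e_1|^4-\sum_D\frac1{v_D}\sum_{i,j\in D}\pi_i\pi_jK(i,j)^2-\sum_{i,j}\pi_i\pi_jK(i,j)^3 .$$

The first term is at least $d^2$. The last sum is at most $C\Lambda^{3/2}$. For the middle sum, Hölder's inequality gives

$$\sum_{j\in D}\pi_jK(i,j)^2\le v_D^{1-1/r}\|K(i,\cdot)\|_{L^{2r}(\pi)}^2\le C\Lambda v_D^{1-1/r}.$$

There are at most $(T+1)^r$ symmetric sets, so $\sum_Dv_D^{1-1/r}\le T+1$. Hence $a^2\ge d^2-CT^3$. By Lemma 1(iii), $a>0$ for each $T\ge3$. Therefore $a\ge c_1T^2$ for all $T\ge3$, with $c_1>0$.

By (14), $\|U\|_{L^2}\ge c_2\varepsilon$ when $\varepsilon$ is small. The operator $J$ averages over permutations of the coordinates, so the entries of $A(i)$ are polynomials of degree at most four in $u_{i_1},\dots,u_{i_T}$. Thus $U$ is a sum of functions of at most eight of the $nT$ i.i.d. responses, and $\|U\|_{L^4}\le C\|U\|_{L^2}$. The Paley–Zygmund inequality gives

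$$\Pr(|U|\ge c_2\varepsilon/2)\ge c_3>0 .$$

Apply Theorem 4 with $\eta=c_3/2$. With probability at least $c_3/2$,

$$|\Delta_f|\ge|f'''(1)|\,c_2\varepsilon/2-C\varepsilon^2 .$$

For small $\varepsilon$, the right side is at least a positive constant times $T^2/\sqrt n$. ∎
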